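# On the Stability of Black-Box Variational Inference Under Nonlinear Scale Parameterizations

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonlinear scale parameterizations such as softplus are known to cost black-box variational inference (BBVI) its strong convexity. We ask whether they also change *which* optimum BBVI finds. We study the mean-field Gaussian family on concentrated posteriors whose log-density is within $B$ of a smooth, strongly concave function. With softplus or the exponential, unmodified stochastic gradient descent (SGD) reaches a KL divergence linear in $B$ in polynomial time. It finds the global optimum if the posterior is also log-concave around its mode. With the linear parameterization, proximal SGD can be trapped far from the mode by a perturbation whose relative size is exponentially small in the condition number. Giving the scale its own stepsize schedule does not help. Finally, we characterize the convex parameterizations that are stable under such perturbations, and show that all of them must lose curvature.

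## 1 Introduction

Black-box variational inference (BBVI; Ranganath et al., 2014; Titsias & Lázaro-Gredilla, 2014; Kucukelbir et al., 2017) approximates a posterior by running SGD on the evidence lower bound (ELBO). Its scale parameters must stay positive. Mean-field implementations usually ensure this with a nonlinear map such as softplus or the exponential, which Kim et al. (2023) call a *diagonal conditioner*. They proved that these maps destroy the strong convexity of the energy. Following Domke (2020), they recommended the linear parameterization with proximal SGD. Much of the later theory uses the linear parameterization (Domke et al., 2023; Kim et al., 2025, 2026; Park et al., 2026).

That comparison concerns log-concave posteriors, where the ELBO has one optimum and only speed is at stake. Without log-concavity, the general guarantees we know of yield only stationary points (Kim et al., 2023; Diao et al., 2023). A conditioner is a change of coordinates, so it does not alter the stationary distributions. Does it affect which one BBVI reaches?

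We show that it does, and that the ranking of the parameterizations is reversed. The variational distribution smooths the posterior, and this protects BBVI from local modes until the scales become small. Under the linear parameterization, the scales decay exponentially at different rates. One coordinate can therefore lose its protection while the others are far from converged. Under softplus or the exponential, all variances decay like the reciprocal of time, as they would in an annealing scheme.

❶ **Stability of Nonlinear Parameterizations:** Theorem 1 bounds the KL divergence reached by plain BBVI on bounded perturbations of strongly log-concave posteriors. The bound is linear in the size of the perturbation.

❷ **Global Convergence Without Log-Concavity:** Theorem 2 shows that the same algorithm finds the global optimum in polynomial time when the posterior is log-concave in a neighborhood of its mode.

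❸ **Instability of Linear Parameterizations:** Theorem 3 gives a two-dimensional posterior covered by Theorem 2 on which proximal SGD fails.

❹ **Characterization of Stable Conditioners:** Theorem 4 gives a necessary and sufficient condition for a convex conditioner to be stable. Corollary 1 deduces that stability forces ill-conditioning.

## 2 Background

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\circ$ for the entrywise product, and $x_+=\max(x,0)$. A function is $L$-smooth if its gradient is $L$-Lipschitz. Its second derivatives are understood almost everywhere. The letter $C$ denotes a sufficiently large universal constant, which may differ between statements.

### 2.1 Black-Box Variational Inference

The posterior is $\pi=e^{-\ell}/Z$ on $\mathbb R^d$. The variational distribution $q$ is the law of
$$z=m+c\circ u,\qquad u\sim\mathcal N(0,I),\qquad m\in\mathbb R^d,\quad c\in(0,\infty)^d .$$
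The *energy* is $f=\mathbb E\,\ell(z)$. We normalize the negative ELBO so that it equals the KL divergence:
$$F=\mathrm D_{\mathrm{KL}}(q,\pi)=f-\sum_i\log c_i-\tfrac d2\log(2\pi e)+\log Z .$$
Its minimum over the family is $F^*$. Every run starts from the customary scale $c=(1,\dots,1)$.

### 2.2 Scale Parameterizations

**Definition 1 (Conditioner).** A conditioner is an increasing, convex, $C^2$ bijection $\phi$ from an open interval onto $(0,\infty)$. Its *slope at scale* $c$ is $\psi(c)=\phi'(\phi^{-1}(c))$.

The slope is positive and nondecreasing. It equals $1$ for the linear conditioner $\phi(s)=s$, equals $c$ for the exponential, and equals $1-e^{-c}$ for softplus, $\phi(s)=\log(1+e^s)$.

For softplus and the exponential, put $c_i=\phi(s_i)$ and $\lambda=(m,s)$. BBVI iterates
$$\lambda_{t+1}=\lambda_t-\gamma_t\,\widehat{\nabla F}(\lambda_t).\tag{1}$$
Here $\widehat{\nabla F}$ combines the exact entropy gradient with the $M$-sample reparameterization gradient of $f$. Stepsizes are deterministic, and $\tau_t=\sum_{j<t}\gamma_j$ is the elapsed time.

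For the linear conditioner we use proximal SGD (Domke, 2020). We allow separate stepsizes for the location and the scale:
$$m_{t+1}=m_t-\gamma_t\widehat{\nabla_m f},\qquad c_{t+1}=\operatorname{prox}_{\gamma_t'}\big(c_t-\gamma_t'\widehat{\nabla_c f}\big).\tag{2}$$
The map $\operatorname{prox}_\gamma(x)=\frac12(x+\sqrt{x^2+4\gamma})$ acts entrywise.

The continuous-time counterpart of both methods is the gradient flow
$$\dot m=-\nabla_mF,\qquad \dot c_i=-\psi(c_i)^2\,\partial_{c_i}F .\tag{3}$$

## 3 The Evidence Lower Bound Under Bounded Perturbations

### 3.1 Technical Assumptions

**Assumption 1 (Bounded Perturbation).** We have $\ell=U+\xi$, where:

1. $U$ is $\mu$-strongly convex and $L$-smooth, with minimizer $z^*$;
2. $\sup|\xi|\le B$ for some $B\ge1$;
3. $\ell$ is $L_\ell$-smooth for some $L_\ell\ge L$.

The initial location satisfies $\|m_0-z^*\|\le R$. We write $\kappa=L/\mu$.

The algorithm sees only $\nabla\ell$. The perturbation can represent numerical error in the likelihood, periodic observation terms, or the spike of a Gaussian spike-and-slab prior. The posterior may have many modes, separated by barriers of height comparable to $B$.

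**Assumption 2 (Concentration).** $\ \mu\ge 64B\sqrt\kappa\,\log\!\big(e+L(R^2+d)/B\big)$.

This describes a large-data regime, where $\mu$ and $L$ grow with the sample size and $B/\mu$ is small. It is also the regime in which Kim et al. (2023) expect nonlinear conditioners to be most harmful. The initial distance $R$ may be exponentially large in $\mu/(B\sqrt\kappa)$.

### 3.2 Gradient and Value Bounds

Let $H_i=\mathbb E\,\partial_i^2U(z)\in[\mu,L]$ and $c_{\min}=\min_ic_i$. The first lemma controls the perturbation through $B$ alone, however rough $\xi$ is.

**Lemma 1.** *Under Assumption 1,*
$$\|\nabla_m\mathbb E\,\xi(z)\|\le B/c_{\min},\qquad c_i\,\partial_{c_i}F=H_ic_i^2+\beta_i\quad\text{with}\quad|\beta_i|\le3B .$$

**Lemma 2.** *Under Assumption 1, the following hold.*

**(i)** $F\ge\frac\mu4\big(\|m-z^*\|^2+\|c\|^2\big)-2B-\frac d2\log(2\kappa)$.

**(ii)** $F\le\frac1\mu\|\nabla_mF\|^2+\sum_iH_ic_i^2+\frac{B^2}{\mu c_{\min}^2}+\frac d2\log\frac1{\mu c_{\min}^2}+2B$.

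**(iii)** *If $\mu\ge1$, the initial value satisfies $F_0\le2B+\frac L2(R^2+d)$.*

*Proof.* See Appendix A.1 for both lemmas.

The second term in (ii) is small when all scales are small. The third is small when no scale is too small. The trajectory should therefore pass through a region where all scales are comparable, and stay there long enough for $m$ to settle.

**Example 1.** Let $\ell(z)=\frac12z^\top Az$. Then (3) gives
$$c_i^{-2}=e^{-2\tau}+(1-e^{-2\tau})A_{ii}\quad\text{(exponential)},$$
$$c_i^2=A_{ii}^{-1}+(1-A_{ii}^{-1})e^{-2A_{ii}\tau}\quad\text{(linear)}.$$
In the first case, the precisions follow a tempering path with one inverse temperature, $1-e^{-2\tau}$, shared by all coordinates. In the second, $c_i\approx c_j^{A_{ii}/A_{jj}}$ during the transient, so the ratio of two scales can become enormous.

## 4 Convergence Analysis Beyond Log-Concavity

### 4.1 Black-Box Variational Inference with Nonlinear Conditioners

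Define
$$D=d\log(e\kappa),\qquad \Delta=330\,B\big(D+\sqrt{\kappa D}\big).$$
In this subsection, "poly" denotes a universal polynomial in $d,L_\ell,B,R$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $\phi$ be softplus or the exponential, and let $M\ge1$ and $\delta\in(0,1)$. Suppose $\sum_t\gamma_t^2\le\delta/\mathrm{poly}$. With probability at least $1-\delta$, the iterates of (1) satisfy*
$$F(\lambda_T)\le\Delta\qquad\text{for every }T\text{ with }\tau_T\ge1/(8B).$$

*Proof.* See Appendix A.2.

**Remark 1.** A run of $T=\mathrm{poly}/\delta$ steps with constant stepsize $1/(8BT)$ meets both conditions. The roughness $L_\ell$ affects the running time but not $\Delta$. By comparison, the log-Sobolev bound available for this class deteriorates exponentially in $B$ (Holley & Stroock, 1987).

**Remark 2.** For $B=O(1)$ and $2\le\kappa\le d$, the bound is $O(d\log\kappa)$, and this order cannot be improved. Take a Gaussian whose precision consists of $2\times2$ blocks with eigenvalues $\mu,L$ and eigenvectors $(1,\pm1)$. It has $F^*=\frac d4\log\frac{(1+\kappa)^2}{4\kappa}$.

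Theorem 1 places the iterates near $z^*$. Local log-concavity then suffices for global optimality.

**Theorem 2.** *In the setting of Theorem 1, suppose also that $\nabla^2\ell\succeq\frac\mu2I$ on the ball of radius $\varrho$ around $z^*$, where*
$$\mu\varrho^2\ge C\Delta\log(eL_\ell/\mu).$$
*Let $\epsilon\in(0,1)$ and $\sum_t\gamma_t^2\le\delta\epsilon^2/\mathrm{poly}$. With probability at least $1-\delta$,*
$$F(\lambda_T)-F^*\le\epsilon\qquad\text{for every }T\text{ with }\tau_T\ge\mathrm{poly}/\epsilon .$$

*Proof.* See Appendix A.2.

### 4.2 Black-Box Variational Inference with Proximal SGD

Neither theorem holds for the linear parameterization. Below, $n$ plays the role of the sample size and $b=B/\mu$ is the relative size of the perturbation.

**Theorem 3.** *Let $\kappa\ge11$, $0<b\le(C\kappa)^{-8}$ and $n\ge128/b^2$. There is a posterior on $\mathbb R^2$ that satisfies all the hypotheses of Theorem 2, with $\mu=n$, $L=\kappa n$, $B=bn$ and $R=1$, and has the following property. For any stepsizes with*
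$$\gamma_t,\gamma_t'\le1/L_\ell,\qquad\sum_t(\gamma_t^2+\gamma_t'^2)\le\delta M/\mathrm{poly}(n),$$
*with probability at least $1-\delta$, every iterate of (2) satisfies*
$$F\ge\frac{n\,b^{6/\kappa}}{640\,\kappa^2}.$$

*Proof.* See Appendix A.3.

**Remark 3.** Take $b=2^{-\kappa}$ with $\kappa$ large. Proximal SGD stays at KL divergence $\Omega(n/\kappa^2)$. From the same initialization, softplus reaches $O(\kappa2^{-\kappa}n)$ and then converges to the global optimum.

**Remark 4.** The same posterior works for every admissible pair of schedules. Slowing the scale updates does not help, because it leaves the *relative* decay rates of the scales unchanged. In the construction, the variance of the second coordinate displaces the optimal location of the first. The first scale collapses while this displacement persists, and a small barrier then holds the location in place.

### 4.3 Which Conditioners Are Stable?

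**Definition 2 (Stability).** A conditioner is *stable* if, for all $d,\kappa,R$, there are $K<\infty$ and $b_0>0$ such that the following holds. For every posterior satisfying Assumption 1 with $B/\mu\le b_0$, the flow (3) satisfies $\lim_{\tau\to\infty}F\le KB$.

**Theorem 4.** *A conditioner is stable if and only if there is a $\rho\in(0,1)$ such that*
$$\psi(\rho c)\le\tfrac12\psi(c)\qquad\text{for all }c\in(0,1].\tag{4}$$

*Proof.* See Appendix A.4.

Softplus, the exponential, and $\phi(s)=s^\alpha$ for every $\alpha>1$ satisfy (4). No linear conditioner does, however small its slope.

**Corollary 1.** *For every stable conditioner there is a $p>0$ such that, for all $n\ge1$ and $\pi=\mathcal N(0,1/n)$, the Hessian of $F$ in $(m,s)$ at the optimum has condition number at least $n^p/(8\psi(1)^2)$.*

*Proof.* Define $p$ by $\rho^p=1/2$. Iterating (4) gives $\psi(c)\le2\psi(1)c^p$ for $c\le1$. The Hessian at the optimum is $\operatorname{diag}\big(n,\,2n\,\psi(n^{-1/2})^2\big)$. ∎

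For the linear conditioner this condition number is $2$. The vanishing slope that Kim et al. (2023) identified as the cause of lost strong convexity is therefore necessary for stability.

## 5 Discussions

**Conclusions.** The diagonal conditioner sets an implicit annealing schedule. Linear conditioners are well conditioned but can be trapped by very small departures from log-concavity. Softplus and the exponential tolerate those departures. No convex conditioner has both advantages.

**Related Works.** The closest work on conditioners is by Hotti et al. (2024). They show that nonlinear parameterizations can improve smoothness constants and gradient variance bounds, which concerns the speed of optimization. The closest work on global optimality is by Xu & Campbell (2022). They find the optimal Gaussian approximation asymptotically by modifying the algorithm, in particular by initializing at the mode of a smoothed posterior. Mandt et al. (2016) add tempering to the objective. Our guarantees are non-asymptotic and concern the unmodified algorithm.

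Several ingredients of our analysis are known. Gaussian smoothing removes bounded perturbations in the algorithms of Risteski & Li (2016) and Jin et al. (2018), and Lemma 1 is an estimate of that kind. Graduated optimization decreases the smoothing radius by a schedule (Hazan et al., 2016) or by gradient steps (Iwakiri et al., 2022). These methods use a single radius, so the imbalance behind Theorem 3 does not arise. Premature shrinkage of the variance is a familiar failure of evolution strategies (Hansen, 2016). Example 1 reflects the relation between Fisher–Rao flows and tempering (Domingo-Enrich & Pooladian, 2023; Chopin et al., 2024), since the Fisher information of a Gaussian log-scale is constant. Lemma 3 is a quantitative instance of the ODE method (Benaïm, 1999).

**Limitations.** (i) We treat only the mean-field Gaussian family. (ii) The polynomials in Theorems 1 and 2 are not optimized, and we do not claim that $\Delta$ is optimal for large $B$. (iii) Theorem 3 does not cover coordinatewise adaptive stepsizes or escapes driven by large gradient noise. (iv) Theorem 4 is stated for the gradient flow.

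**Open Problems.** For the Cholesky family, the analogue of Lemma 1 involves the smallest singular value of the scale matrix. A diagonal conditioner does not directly control this quantity. We do not know whether Theorem 1 extends to that family with polynomial dependence on $d$. It is also open which conditioners are stable under Adam, whose normalization changes the relative speeds of the scales.

## Appendix A: Proofs

### A.1 Properties of the Evidence Lower Bound

Normalize $U(z^*)=0$. Write $G=\mathbb E\,U(z)$ and $\Xi=\mathbb E\,\xi(z)$.

**Proof of Lemma 1.** Differentiating the Gaussian density gives
$$c_i\partial_{m_i}\Xi=\mathbb E[\xi(z)u_i],\qquad c_i\partial_{c_i}\Xi=\mathbb E[\xi(z)(u_i^2-1)].$$
The $u_i$ are orthonormal, so Bessel's inequality gives $\sum_i(c_i\partial_{m_i}\Xi)^2\le B^2$. This is the first claim.

Cauchy–Schwarz gives $|c_i\partial_{c_i}\Xi|\le\sqrt2B$. Gaussian integration by parts gives $\partial_{c_i}G=H_ic_i$. Hence $\beta_i=c_i\partial_{c_i}\Xi-1$ satisfies $|\beta_i|\le3B$. ∎

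**Proof of Lemma 2.** We have $e^{-B}(2\pi/L)^{d/2}\le Z\le e^B(2\pi/\mu)^{d/2}$. Therefore
$$G-2B-\tfrac12\sum_i\log(eLc_i^2)\ \le\ F\ \le\ G+2B-\tfrac12\sum_i\log(\mu c_i^2).\tag{5}$$

For (i), use $G\ge\frac\mu2(\|m-z^*\|^2+\|c\|^2)$ and $\log(eLc_i^2)\le\log(2\kappa)+\mu c_i^2/2$.

For (ii), strong convexity gives $U(z)\le\langle\nabla U(z),z-z^*\rangle-\frac\mu2\|z-z^*\|^2$. Taking expectations,
$$G\le\langle\nabla_mG,m-z^*\rangle-\tfrac\mu2\|m-z^*\|^2+\sum_iH_ic_i^2\le\frac{\|\nabla_mG\|^2}{2\mu}+\sum_iH_ic_i^2 .$$
Lemma 1 gives $\|\nabla_mG\|^2\le2\|\nabla_mF\|^2+2B^2/c_{\min}^2$. Substitute both bounds in (5).

For (iii), use (5) with $c_i=1$ and $G\le\frac L2(R^2+d)$. ∎

The lower bound in (5) also shows that the sublevel sets of $F$ are compact in $\mathbb R^d\times(0,\infty)^d$. Thus $F^*$ is attained, and the flow (3) exists for all time.

### A.2 Nonlinear Conditioners

In this subsection, Assumptions 1 and 2 hold and $\phi$ is softplus or the exponential. The symbol $\nabla F$ denotes the gradient in $\lambda=(m,s)$.

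Put $\omega_i=\psi(c_i)/c_i$. Then $1/(1+c_i)\le\omega_i\le1$, and $\omega_i\ge1/2$ whenever $c_i\le3/2$. Define
$$\tau_*=\frac{\min\{1,\sqrt{D/\kappa}\}}{8B}.$$
Since $D\ge1$, Assumption 2 gives
$$\mu\ge64B,\qquad \mu\tau_*/8\ge\log\!\big(e+L(R^2+d)/B\big)\ge1.\tag{6}$$

We first analyze an inexact gradient flow, and then show that SGD follows one.

**Proposition 1.** *Let $\lambda:[0,\tau_*]\to\mathbb R^{2d}$ be a Lipschitz path from $\lambda_0$ with $\|\dot\lambda+\nabla F(\lambda)\|\le1$ almost everywhere. Then $F(\lambda(\tau_*))\le\Delta-2$.*

*Proof.* **Step 1: the precisions grow linearly.** By Lemma 1,
$$\frac{d}{d\tau}\log c_i=-\omega_i^2H_ic_i^2+\zeta_i,\qquad|\zeta_i|\le4B.\tag{7}$$
Thus $p_i=c_i^{-2}$ satisfies $\dot p_i=2\omega_i^2H_i-2\zeta_ip_i$. Since $\mu\ge64B$, this derivative is positive whenever $p_i$ is near $1$. Hence $p_i\ge1$ throughout, and $\omega_i^2\in[1/4,1]$. It follows that
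$$\mu/2-8Bp_i\le\dot p_i\le2L+8Bp_i .$$
As $8B\tau_*\le1$, Grönwall's inequality gives
$$e^{-1}(1+\mu\tau/2)\le p_i(\tau)\le e(1+2L\tau),\qquad0\le\tau\le\tau_*.\tag{8}$$

**Step 2: the variance term is small on average.** Let $V=\sum_iH_ic_i^2$ and $J=[\tau_*/2,\tau_*]$. By (8), $p_i(\tau_*)/p_i(\tau_*/2)\le8e^2\kappa$. Integrating (7),
$$\int_JV\,d\tau\le4\sum_i\int_J\omega_i^2H_ic_i^2\,d\tau\le4d\Big(2B\tau_*+\tfrac12\log(8e^2\kappa)\Big)\le10D .$$
So $V\le40D/\tau_*$ on a set $J'\subset J$ of measure at least $\tau_*/4$.

By (6) and (8), we also have $1/(\mu c_{\min}^2)\le9\kappa\tau_*\le e\kappa$. On $J'$, Lemma 2(ii) therefore gives $F\le\|\nabla F\|^2/\mu+Q$, where
$$Q=\frac{40D}{\tau_*}+9\kappa B^2\tau_*+\frac D2+2B\le323B\big(D+\sqrt{\kappa D}\big).$$

**Step 3: descent.** Along the path, $\dot F\le-\frac12\|\nabla F\|^2+\frac12$. Hence $Y=(F-\tau/2-Q)_+$ is nonincreasing, and $\dot Y\le-\mu Y/2$ almost everywhere on $J'$. By Lemma 2(iii) and (6),
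$$Y(\tau_*)\le F_0\,e^{-\mu\tau_*/8}\le B .$$
Thus $F(\lambda(\tau_*))\le Q+B+1/16\le\Delta-2$. ∎

**Lemma 3.** *Let $\epsilon\in(0,1]$ and $\sum_t\gamma_t^2\le\delta\epsilon^2/\mathrm{poly}$. With probability at least $1-\delta$, both of the following hold.*

**(i)** *For all $t\le t'$,*
$$F(\lambda_{t'})+\sum_{t\le j<t'}\gamma_j\|\nabla F(\lambda_j)\|^2\le F(\lambda_t)+\epsilon .$$

**(ii)** *There is a piecewise linear path $\bar\lambda$ from $\lambda_0$ with $\|\dot{\bar\lambda}+\nabla F(\bar\lambda)\|\le1$ almost everywhere, such that $|F(\bar\lambda(\tau))-F(\lambda_t)|\le1$ for all $t$ and $\tau\in[\tau_t,\tau_{t+1}]$.*

*Proof.* Let $\mathcal S=\{F\le F_0+1\}$. By Lemma 2, $\|m-z^*\|$ and $\|c\|$ are polynomially bounded on $\mathcal S$. Since $\log\phi$ is 1-Lipschitz, the same holds within distance $1$ of $\mathcal S$. We also use three facts:

- The energy is $L_\ell$-smooth in $(m,c)$ (Domke, 2020).
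- We have $0\le\phi',\phi''\le\phi$, and so $|(\log\phi)''|\le1$.
- We have $\|\nabla\ell(z^*)\|^2\le2L_\ell(\ell(z^*)-\inf\ell)\le4L_\ell B$.

Consequently, there is a polynomially bounded $P\ge1$ with the following properties. On every unit ball centered in $\mathcal S$, the gradient $\nabla F$ is bounded by $P$ and is $P$-Lipschitz. On $\mathcal S$, we have $\mathbb E\|\widehat{\nabla F}\|^2\le P^2$.

Let $\nu$ be the first index with $\lambda_\nu\notin\mathcal S$, and write $g_j=\widehat{\nabla F}(\lambda_j)$. Consider the martingales
$$N_t=\sum_{j<t\wedge\nu}\gamma_j\big(g_j-\nabla F(\lambda_j)\big),\qquad N_t'=\sum_{j<t\wedge\nu}\gamma_j\big\langle\nabla F(\lambda_j),\,g_j-\nabla F(\lambda_j)\big\rangle .$$
Put $\eta^2=3P^2\sum_t\gamma_t^2/\delta$. By the inequalities of Doob and Markov, with probability at least $1-\delta$,
$$\sup_t\|N_t\|\le\eta,\qquad\sup_t|N_t'|\le P\eta,\qquad\sum_{j<\nu}\gamma_j^2\|g_j\|^2\le\eta^2 .$$
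Work on this event, and take the stepsize condition to be $\eta\le\epsilon/(3P)$.

Every step before $\nu$ has length at most $1$, so the descent inequality for $P$-smooth functions applies to it. Summing these inequalities gives (i) for $t'\le\nu$, with error at most $2P\eta+P\eta^2/2\le\epsilon$. Taking $t=0$ shows that $\nu=\infty$.

For (ii), interpolate the points $\bar\lambda(\tau_t)=\lambda_t+N_t$ linearly. On $[\tau_t,\tau_{t+1}]$, this path has velocity $-\nabla F(\lambda_t)$. It stays within $\eta+\gamma_tP\le2\eta$ of $\lambda_t$. Both claims follow from $2P\eta\le1$. ∎

**Proof of Theorem 1.** Apply Lemma 3 with $\epsilon=1$. Since $\tau_T\ge\tau_*$, there is a $t<T$ with $\tau_*\in[\tau_t,\tau_{t+1}]$. Proposition 1 and Lemma 3(ii) give $F(\lambda_t)\le\Delta-1$. Lemma 3(i) then gives $F(\lambda_T)\le\Delta$. ∎

**Proof of Theorem 2.** Put $\varrho_0^2=8\Delta/\mu$. By Lemma 2(i), the sublevel set $\{F\le\Delta\}$ lies in the convex set
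$$\mathcal C=\{(m,c):c>0,\ \|m-z^*\|^2+\|c\|^2\le\varrho_0^2\}.$$
On $\mathcal C$, Gaussian concentration and the hypothesis on $\varrho$ give
$$\Pr(\|z-z^*\|>\varrho)\le e^{-(\varrho-\varrho_0)^2/(2\varrho_0^2)}\le\big(\mu/(12L_\ell)\big)^2 .$$

Take a unit direction $(v,v')$ in $(m,c)$, and set $X=v+v'\circ u$. Then $\mathbb E\|X\|^2=1$ and $\mathbb E\|X\|^4\le3$. By Cauchy–Schwarz, the second derivative of $f$ in this direction satisfies
$$\mathbb E\big[X^\top\nabla^2\ell(z)X\big]\ge\frac\mu2-\Big(L_\ell+\frac\mu2\Big)\frac{\sqrt3\,\mu}{12L_\ell}\ge\frac\mu4 .$$
So $F$ is $\mu/4$-strongly convex in $(m,c)$ on $\mathcal C$, which contains the global minimizer. Hence
$$F-F^*\le\tfrac2\mu\|\nabla_{(m,c)}F\|^2\quad\text{on }\mathcal C.\tag{9}$$

Apply Lemma 3 with $\epsilon/2$. On its event, the conclusion of Theorem 1 also holds. The first index with $\tau_t\ge1/(8B)$ has $\tau_t\le2$. By Lemma 3(i) and $F\ge0$, some iterate between this index and $T$ satisfies
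$$F\le\Delta,\qquad\|\nabla F\|^2\le(\Delta+1)/(\tau_T-2).$$

At that iterate, $\partial_{s_i}F=\omega_i\big(c_i^2\,\mathbb E\,\partial_i^2\ell(z)-1\big)$ and $\omega_i\ge1/(1+\varrho_0)$. For $\tau_T\ge\mathrm{poly}$, the gradient bound forces $c_i^2\ge1/(2L_\ell)$. Thus $\psi(c_i)=\omega_ic_i\ge1/\mathrm{poly}$, and $\|\nabla_{(m,c)}F\|\le\mathrm{poly}\cdot\|\nabla F\|$.

For $\tau_T\ge\mathrm{poly}/\epsilon$, inequality (9) gives $F-F^*\le\epsilon/2$ at this iterate. Lemma 3(i) then gives $F(\lambda_T)-F^*\le\epsilon$. ∎

### A.3 Proximal SGD

**The construction.** Fix $\kappa\ge11$, $n\ge2$, $\theta\in(0,1]$ and $0<w\le\theta/(128\kappa)$. Put
$$k=\kappa-2,\qquad r=\frac{\theta}{4\kappa},\qquad W=8w\le\frac r4 .$$
Let $\chi$ be the $C^1$ function that vanishes on $(-\infty,r-2W]$ and whose derivative is:

- equal to $-\theta$ on $[r-W,r+W]$;
- zero outside $[r-2W,r+2W]$;
- affine on the two remaining intervals.

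Define
$$U(z)=\frac n2\Big[kz_1^2+z_2^2+(z_2-z_1)_+^2+(-z_2-z_1)_+^2\Big],\qquad\xi(z)=n\chi(z_1),\qquad m_0=(1,0).$$
The last two terms of $U$ are convex, and their combined Hessian is at most $2nI$. Provided $24n\theta w\ge1$, Assumption 1 therefore holds with
$$z^*=0,\quad R=1,\quad\mu=n,\quad L=\kappa n,\quad B=24n\theta w,\quad L_\ell=n(\kappa+\theta/W).$$
Moreover, $\xi=0$ on the ball of radius $r/2$ around $z^*$. Write $A_i=\mathbb E\,\partial_i^2\ell(z)$, so that $\partial_{c_i}f=A_ic_i$.

**Lemma 4.** *Whenever $m_1\ge r$, the following hold.*

**(i)** $kn\le A_1\le L_\ell$ *and* $n\le A_2\le3n$.

**(ii)** $\partial_{m_1}f\le\kappa nm_1$.

**(iii)** *If $m_1\le r+W/2$, and either $c_2\ge\theta$ or $c_1\le2w$, then $\partial_{m_1}f<0$.*

**(iv)** $F\ge nr^2/4-2B-\log(2\kappa)$.

*Proof.* The function $\chi''$ is odd about $r$ and nonnegative to the right of $r$. Since $m_1\ge r$, the density of $z_1$ at $r+x$ is at least its density at $r-x$ for every $x\ge0$. Thus $\mathbb E\chi''(z_1)\ge0$, and (i) follows from the form of $U$.

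Next, $\partial_1U/n\le(k+1)z_1-|z_2|$ and $\mathbb E|z_2|\ge c_2/2$. Therefore
$$\partial_{m_1}f/n\le\kappa m_1-c_2/2-\theta\Pr(|z_1-r|\le W).$$
This gives (ii).

In case (iii), we have $\kappa m_1<\theta/2$. If $c_2\ge\theta$, the second term outweighs the first. If $c_1\le2w=W/4$, the probability is at least $3/4$ by Chebyshev's inequality, so the third term outweighs the first.

Claim (iv) follows from Lemma 2(i). ∎

**Proof of Theorem 3.** **Step 1: parameters.** Let $a=k/3\ge3$. Define $\theta$ by $24\theta^{a+1}=b$, and set $w=\theta^a$. Then $B=bn\ge128/b$, and
$$\frac w\theta\le\sqrt{\frac b{24}},\qquad w^2\ge\frac{b^2}{576}\ge\frac2{kn},\qquad\frac{r^2}b\ge\frac1{80\kappa^2\sqrt b},\qquad r^2\ge\frac{b^{6/\kappa}}{80\kappa^2}.$$
We also have $\Delta=O(\kappa bn)$ and $L_\ell/\mu\le\kappa+3/b$.

For $b\le(C\kappa)^{-8}$, these estimates give $w\le\theta/(128\kappa)$ and Assumption 2. They also give the hypothesis of Theorem 2 with $\varrho=r/2$. Finally, they show that the bound in Lemma 4(iv) is at least $nr^2/8$. It remains to prove that $m_1\ge r$ at every iterate.

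**Step 2: an invariant region.** Consider the following four functions $X$ and thresholds $x$.

| $X$ | $c_2^2$ | $c_1^2-c_2^{2a}$ | $-m_1$ | $\lVert m\rVert^2$ |
|---|---|---|---|---|
| $x$ | $1$ | $w^2$ | $-r-w$ | $9\kappa^2$ |

Initially $X\le x$ in all four cases. Let $\mathcal D$ be the region where all four satisfy $X\le x+w^2$. On $\mathcal D$, we have $m_1\ge r$ and $\|c\|\le2$. Also, $c_2<\theta$ implies $c_1^2\le3w^2$. So one of the two alternatives on the scales in Lemma 4(iii) always holds on $\mathcal D$.

Write one step from a point of $\mathcal D$ as
$$m^+=\tilde m+e^m,\qquad c^+=\operatorname{prox}_{\gamma'}(\tilde c+e^c),$$
where $\tilde m=m-\gamma\nabla_mf$ and $\tilde c_i=(1-\gamma'A_i)c_i\ge0$. The noise $e=(e^m,e^c)$ is conditionally centered. Its conditional second moment is at most $\mathrm{poly}(n)(\gamma^2+\gamma'^2)/M$.

We claim that each of the four functions satisfies
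$$X^+\le\max(X,x)+\langle v,e\rangle+\|e\|^2,\tag{10}$$
where $v$ is determined by the current iterate and stepsizes, and $\|v\|\le C\kappa$.

To see this, use $y_+\le\operatorname{prox}_{\gamma'}(y)\le\sqrt{y^2+2\gamma'}$. Expand the squares, and bound the convex function $y_+^{2a}$ below by its tangent at $\tilde c_2$. This produces the noise terms in (10). The remaining terms are bounded as follows.

- For the first function, $\tilde c_2^2+2\gamma'\le(1-\gamma'n)X+2\gamma'\le\max(X,2/n)$.

- For the second, Bernoulli's inequality gives $(1-3\gamma'n)^a\ge1-\gamma'kn$. By Lemma 4(i),
$$\tilde c_1^2-\tilde c_2^{2a}+2\gamma'\le(1-\gamma'kn)^2X+2\gamma'\le\max\big(X,2/(kn)\big).$$

- For the third, if $m_1\le r+W/2$, then Lemma 4(iii) gives $\tilde m_1\ge m_1$. Otherwise, Lemma 4(ii) and $\gamma\kappa n\le W/(4r)$ give
$$\tilde m_1\ge(r+W/2)\big(1-W/(4r)\big)\ge r+w .$$

- For the fourth, $G(\cdot,c)$ is $n$-strongly convex and $\kappa n$-smooth, with $\|\nabla_mG(0,c)\|\le\kappa n\|c\|$. Since $|\chi'|\le\theta$,
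$$\|\tilde m\|\le(1-\gamma n)\|m\|+\gamma n(\kappa\|c\|+\theta)\le\max(\|m\|,3\kappa).$$

This proves (10).

**Step 3: the noise.** Stop the process when it first leaves $\mathcal D$. Note that $\kappa$ and $1/w$ are polynomially bounded in $n$. By the stepsize condition and the inequalities of Doob and Markov, the following holds with probability at least $1-\delta$. For each of the four functions, the sum of the noise terms in (10) over any block of consecutive steps is at most $w^2$.

On this event, iterate (10) from the last earlier index at which $X\le x$. This gives $X\le x+w^2$ up to and including the exit index. Hence the process never leaves $\mathcal D$, and $m_1\ge r$ throughout. ∎

### A.4 Characterization of Stable Conditioners

**Proof of Theorem 4.** Define the decreasing function
$$\Theta(c)=\int_c^1\frac{dv}{v\,\psi(v)^2}.$$
Along (3), it satisfies
$$\frac d{d\tau}\Theta(c_i)=\frac{\partial_{c_i}F}{c_i}.\tag{11}$$

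**Sufficiency.** Assume (4). For $c\le1$, a change of variables gives
$$\Theta(\rho c)\ge\int_c^1\frac{dv}{v\,\psi(\rho v)^2}\ge4\Theta(c).\tag{12}$$
In particular, $\Theta(c)$ grows at least like a positive power of $1/c$ as $c\to0$.

Let $\bar c^2=6B/\mu$, and take $b_0<1/6$. While all $c_i\ge\bar c$, Lemma 1 shows that the rate in (11) lies in $[\mu/2,2L]$. The first time $\bar\tau$ at which $c_{\min}=\bar c$ is therefore finite, and $\bar\tau\ge\Theta(\bar c)/(2L)$. On $[\bar\tau/2,\bar\tau]$, every coordinate satisfies
$$\Theta(c_i)\ge\mu\bar\tau/4\ge\Theta(\bar c)/(8\kappa).$$

Let $j=\lceil\log_4(8\kappa)\rceil$. By (12), $\Theta(\rho^jc_i)\ge\Theta(\bar c)$. Hence $\bar c\le c_i\le\rho^{-j}\bar c$ on this interval. There, Lemma 2(ii) gives
$$F\le\|\nabla_mF\|^2/\mu+K_1B,\qquad K_1=3+6\kappa d\rho^{-2j}.$$
Since $\dot F\le-\|\nabla_mF\|^2$, Grönwall's inequality and Lemma 2(iii) yield
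$$\frac{F(\bar\tau)}B\le K_1+\Big(2+\frac{3\kappa(R^2+d)}{\bar c^2}\Big)\exp\Big(-\frac{\Theta(\bar c)}{4\kappa}\Big).$$
The last term tends to zero as $\bar c\to0$. Since $F$ is nonincreasing, $K=K_1+1$ works for small enough $b_0$.

**Necessity.** Suppose (4) fails. For every small $\rho$, there is then a $c_\circ\le1$ with $\psi(\rho c_\circ)>\psi(c_\circ)/2$. Put $\theta=\sqrt\rho\,c_\circ$ and $w=\rho c_\circ$. Monotonicity of $\psi$ gives
$$\Theta(w)-\Theta(\theta)\le\frac{4\log(1/\sqrt\rho)}{\psi(c_\circ)^2}\le4\big(\Theta(\theta)-\Theta(c_\circ)\big).$$
Hence $\Theta(w)\le5\Theta(\theta)$.

Use the construction of Appendix A.3 with these $\theta$ and $w$, and with $\kappa=18$. Take $n\ge w^{-2}$, large enough that $B\ge\log(2\kappa)$. The rate in (11) is now $A_i-c_i^{-2}$. As long as $m_1\ge r$, Lemma 4(i) gives
$$\Theta(c_2(\tau))\le3n\tau,\qquad\Theta(c_1(\tau))\ge\min\{15n\tau,\Theta(w)\}.$$
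If $c_2\le\theta$, then $15n\tau\ge5\Theta(\theta)\ge\Theta(w)$, and so $c_1\le w$.

By Lemma 4(iii), $\dot m_1>0$ whenever $m_1\in[r,r+W/2]$. Thus $m_1\ge r$ for all time. Lemma 4(iv) now gives
$$\frac FB\ge\frac{1}{1536\,\kappa^2\sqrt\rho}-3\quad\text{for all }\tau,\qquad\text{while}\qquad\frac B\mu\le24\rho^{3/2}.$$
Letting $\rho\to0$ rules out every choice of $K$ and $b_0$ for $d=2$, $\kappa=18$ and $R=1$. ∎
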